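\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Rn}{R_{\mathrm{narrow}}}
\newcommand{\Rw}{R_{\mathrm{wide}}}
\newcommand{\din}{\mathrm{in}}
\newcommand{\dout}{\mathrm{out}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bc}{\mathbf{c}}

\title{\textbf{Bidirectional Cellular Machines with One Flag Take\\
$\Theta(N/\log N)$ or $\Theta(\sqrt{N\log N})$ Rounds in the Worst Case\\
for Exact-Arrival Multi-Agent Path Finding}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aono showed that a cellular machine for exact-arrival multi-agent path finding with $N$ cells and $k$ one-bit global flags can need $\Omega(N/k)$ rounds if it uses only one temporal orientation. For machines that use both, his results place the worst case between $\Omega(\sqrt{N/k})$ and $O(N)$. We determine it in the same model, where the topology is known offline and local states and messages may have any finite size. The answer depends on how a flag is aggregated. If each cell contributes one bit, as with OR or XOR, it is $\Theta(N/(k+\log N))$, for $k\ge1$ and $N/k$ above an absolute constant. If contributions of any size may be aggregated before one bit is read out, it is $\Theta(\sqrt{(N/k)\log N})$, for $1\le k\le N^{1-\varepsilon}$ and fixed $\varepsilon>0$. Both lower bounds hold for randomized machines that are given every agent's cavity, on topologies of degree three and constant depth. The second shows that the logarithm lost by ball growing is lost by every algorithm. Its proof uses, as a cited ingredient, the linear codes from Cao's recent preprint on the undirected network coding gap. We combine them with a direct product theorem for finding agreements between pairs of tables, which holds however the players' views overlap, provided that no view contains both tables of a pair.
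\end{abstract}

\noindent\textbf{Keywords:} multi-agent path finding; exact arrival; cellular machine; global aggregate flags; advice; direct product; network coding; ball growing.

\section{Introduction}

\subsection{The question}

A cellular machine places one automaton on each space-time cell of each agent. The automata talk to their neighbours and read $k$ global flags, and each must decide whether its cell belongs to a conflict-free joint plan. Aono \cite{aono} introduced these machines and found a family on which one temporal orientation costs $\Omega(N/k)$ rounds while two cost $O(1)$.

Suppose that both orientations are granted. How many rounds can a topology still demand? Flooding takes as long as the diameter. Broadcasting the query takes $O(N/k)$ rounds. A machine may also mix the two, solving regions locally and reconciling their boundaries through the flags. We find how much such a mixture gains and prove that no other method gains more.

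\subsection{Why there are two kinds of flag}

In \cite{aono} a flag is a bit obtained from the cell states by an associative and commutative aggregation. The size of the intermediate values is not specified. The lower bounds there allow any size, and the upper bounds use OR. We call a flag \emph{narrow} if the intermediate values are single bits and \emph{wide} if they may lie in any finite set. For one-directional machines the worst case is $\Theta(N/k)$ under either reading. For bidirectional machines the readings differ polynomially, so we treat both.

\subsection{What ``worst case'' means in the title}

Let $\Rn(N,k)$ be the least $R$ such that every topology with at most $N$ cells has a deterministic $R$-round machine with $k$ narrow flags that is correct on all feasible queries. Define $\Rw(N,k)$ likewise. The machine may depend on the topology, and local computation is free. Throughout, $k\ge1$, the ratio $N/k$ exceeds a sufficiently large absolute constant, and $\log$ has base two.

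\subsection{Contributions}

\begin{enumerate}[leftmargin=1.6em,itemsep=3pt]
\item \textbf{Narrow flags} (Theorem~\ref{thm:narrow}, Proposition~\ref{prop:upnarrow}):
\[
\Rn(N,k)=\Theta\bigl(N/(k+\log N)\bigr).
\]
One OR flag saves a factor $\log N$, and the next $\log N$ flags save only a constant factor. Once $k\ge\log N$, both orientations together are no better in the worst case, up to a constant, than having no local channels.

\item \textbf{Wide flags} (Theorem~\ref{thm:wide}, Proposition~\ref{prop:upwide}), the main result:
\[
\Omega\Bigl(\sqrt{(N/k)\log(N/k)}\Bigr)\ \le\ \Rw(N,k)\ \le\ O\Bigl(\sqrt{(N/k)\log N}\Bigr).
\]
The bounds match for $k\le N^{1-\varepsilon}$. The same proofs show that, for $N^\varepsilon\le R\le N^{1-\varepsilon}$, an $R$-round machine needs $\Theta_\varepsilon(N\log N/R)$ bits of global advice in the worst case. These lower bounds use the codes of Cao \cite{cao}.

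\item \textbf{A direct product theorem for overlapping views} (Theorem~\ref{thm:product}). It takes the place of the usual argument in which the query is hidden from all target cells. Proposition~\ref{prop:nogo} shows that the usual argument cannot produce the logarithm on any topology.
\end{enumerate}

\subsection{Relation to Aono's paper}

The only bound in \cite{aono} for machines of unrestricted direction is its Proposition~3. It gives $R\ge\min\{D,\lceil p/k\rceil\}$ on $p$ gadgets of $\Theta(D)$ cells each, which is $\Omega(\sqrt{N/k})$ at best. Its general upper bound is the diameter (Proposition~2 there). Sharper upper bounds and randomized lower bounds are both listed there as future work. We take the model and the principle of conditioning on the flag transcript from that paper.

\section{Preliminaries}

\subsection{Instances}

A \emph{topology} gives each agent its own finite directed graph, whose vertices are \emph{cells}. Cells have ranks in $\mathbb N$, and each edge raises the rank by one. The largest rank is the \emph{depth}. Each cell has a \emph{slot}, and cells with the same slot have the same rank. A \emph{conflict edge} joins any two cells of different agents with the same slot. The \emph{fabric} is the undirected graph formed by the agents' edges and the conflict edges. We write $E$ for its edge set.

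A \emph{query} gives each agent a start cell and a goal cell reachable from it. The agent's \emph{cavity} is the union of all its start--goal paths. A set of ON cells is a \emph{valid output} if, in each agent, it is a nonempty union of start--goal paths, and no conflict edge has both ends ON. It is \emph{thin} if each agent has a single path. A query is \emph{feasible} if it has a valid output, and it then has a thin one.

Call a topology \emph{plain} if its depth is at most $38$, its fabric has maximum degree three, and each slot contains at most two cells. All our hard topologies are plain.

\subsection{Plans can be glued along their boundaries}

A \emph{plan} consists of a bit $y(q)$ for each cell and a set $F$ of agents' edges, such that no conflict edge has $y=1$ at both ends and every cell satisfies
\begin{equation}\label{eq:flow}
\din_F(q)+[q\text{ is a start}]\ =\ y(q)\ =\ \dout_F(q)+[q\text{ is a goal}].
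\end{equation}
From a cell with $y=1$, following $F$ backward leads to the start and following it forward leads to the goal. In- and out-degrees are at most one. Hence plans correspond exactly to thin valid outputs.

For $C\subseteq E$ let $V(C)$ be the set of ends of its edges and let $\partial C=V(C)\cap V(E\setminus C)$. The \emph{spread} of $C$ is the largest fabric distance between two cells of $V(C)$.

\begin{definition}[Local plans and signatures]
A \emph{local plan} on $C$ consists of bits $y(q)$ for $q\in V(C)$ and a set $F\subseteq C$ of agents' edges with in- and out-degrees at most one. It must satisfy \eqref{eq:flow} on $V(C)\setminus\partial C$ and respect the conflict edges in $C$. Its \emph{signature} is the $3|\partial C|$-bit string $(y(q),\din_F(q),\dout_F(q))_{q\in\partial C}$.

Given a partition of $E$, a tuple of signatures, one for each part, is \emph{good} if each is the signature of some local plan and, at every boundary cell, the reported values of $y$ agree and the sums of the reported degrees satisfy \eqref{eq:flow}.
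\end{definition}

\begin{lemma}[Gluing]\label{lem:glue}
Fix a partition of $E$ and a feasible query. A good tuple exists, and any local plans with those signatures unite to a plan. Consequently, if all cells know the same good tuple, and for each part $C$ the cells of $V(C)$ know the start and goal markers on $V(C)$, they can produce a thin valid output without further communication.
\end{lemma}

\begin{proof}
The restrictions of a plan give a good tuple. In a union of local plans with a good tuple of signatures, each conflict edge is respected by its own part. Equation \eqref{eq:flow} holds at a boundary cell by goodness. It holds at any other non-isolated cell because one part contains all edges of that cell. An isolated cell is set ON exactly when it is a start.

For the last claim, each non-isolated cell takes a part that touches it, computes the lexicographically first local plan with the given signature, and outputs its own bit.
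\end{proof}

\subsection{A no-go: hiding the query from the targets}

The lower bounds of \cite{aono} keep the query constant on everything that a set of target cells can see, and count the outputs forced on the targets. For machines of unrestricted direction this method has a ceiling.

\begin{proposition}\label{prop:nogo}
Let $R\ge1$ and let $Z$ be a set of cells. Consider feasible queries that have the same markers within distance $R$ of $Z$, each of which forces the output on $Z$. They force at most $2^{3N/R}$ distinct outputs on $Z$.
\end{proposition}

\begin{proof}
For some $j\in\{1,\dots,R\}$, at most $N/R$ cells lie at distance exactly $j$ from $Z$. Let $C$ consist of the edges with an end at distance less than $j$ from $Z$, so that $|\partial C|\le N/R$. Choose a plan for each query. If two of these plans have the same signature on $C$, their restrictions to $C$ can be exchanged by Lemma~\ref{lem:glue}. The two queries then force the same output on $Z$.
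\end{proof}

The method therefore proves at most $kR=\Omega(N/R)$, that is, $R=\Omega(\sqrt{N/k})$.

\section{The machine class}

\begin{definition}[Cellular machines, after \cite{aono}]
Each cell carries a finite automaton that may depend on the topology and on the cell's address. Its runtime \emph{label} consists of its start and goal markers, its cavity bit, and the cavity bits of its conflict neighbours. In each round, $k$ flags are computed from the current states and shown to all cells. Each cell then sends a message along each incident fabric edge and updates its state. After a fixed number $R$ of rounds each cell outputs ON or OFF.

A flag is specified by a finite commutative semigroup $S$ and a readout map $S\to\{0,1\}$. Each cell contributes an element of $S$ determined by its state, and the flag is the readout of the product. For \emph{narrow} flags $|S|=2$. For \emph{wide} flags $S$ is unrestricted.
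\end{definition}

A \emph{randomized} machine is a distribution on machines with the same $k$ and $R$. It is correct if its output is valid with probability at least $2/3$ on each feasible query. We extend all transition functions arbitrarily to total functions, so machines also run on infeasible queries.

\subsection{Wide flags are advice}

A \emph{$(K,R)$-scheme} is an $R$-round machine without flags in which all cells also receive the same $K$-bit string, chosen as an arbitrary function of the query. Randomized schemes are defined as above.

\begin{lemma}\label{lem:advice}
An $R$-round machine with $k$ wide flags can be simulated by a $(kR,R)$-scheme. A $(K,R)$-scheme can be simulated with $k$ wide flags in $\lceil K/k\rceil+R$ rounds.
\end{lemma}

\begin{proof}
For the first claim, give the flag transcript as advice. For the second, let each cell contribute the singleton $\{(\text{address},\text{label},\text{round number})\}$ and aggregate by union. The product determines the query and the round, so the readouts can deliver the advice $k$ bits at a time.
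\end{proof}

A \emph{frozen run} is a run in which the flag transcript, or the advice, is replaced by a fixed string. By induction on $t$, the state of a cell after $t$ rounds of a frozen run depends only on the labels within distance $t$. This is Lemma~2(a) of \cite{aono}.

\subsection{Topologies can express circuits}

A \emph{verifier} is an acyclic Boolean circuit with fan-in and fan-out at most two. Each node is an \emph{input}, a \emph{guess}, or a gate computing some function of its predecessors. Inputs and guesses have no predecessors. Some nodes are designated as \emph{checks}. An \emph{accepting assignment} for an input vector $b$ gives each node a value that agrees with $b$ and with the gates, and gives every check the value $1$. Distances in a verifier are undirected.

The next lemma is a constant-depth form of the standard reduction from satisfiability to disjoint paths \cite{eis}.

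\begin{lemma}[Compilation]\label{lem:compile}
For a verifier with $M$ nodes there are a plain topology with at most $102M$ cells, a query $\theta_b$ for each input vector $b$, a map $\pi$ from cells to nodes, and cells $z_v\in\pi^{-1}(v)$, with the following properties.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item The query $\theta_b$ is feasible exactly when $b$ has an accepting assignment. In every valid output, the bits of the cells $z_v$ form such an assignment.
\item After $t$ rounds of a frozen run on $\theta_b$, the state of a cell $q$ depends only on the inputs within distance $t+1$ of $\pi(q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Clauses.} Express each gate by at most four clauses of width at most three, and each check by a unit clause. The node concerned \emph{owns} these clauses. A variable occurs in at most $5+2\cdot4=13$ clauses, so a clause shares a variable with at most $36$ others. Colour the clauses with $1,\dots,37$ so that clauses sharing a variable have different colours.

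\emph{Agents.} Each node $v$ gets an agent with a start at rank $0$, followed by two disjoint paths on ranks $1,\dots,37$, called rail $0$ and rail $1$. If $v$ is not an input, both rails lead to a common goal at rank $38$. If $v$ is an input, each rail leads to its own cell at rank $38$, and $\theta_b$ takes the one after rail $b_v$ as the goal. Let $z_v$ be the first cell of rail $1$.

A clause of colour $\chi$ gets an agent with a start at rank $\chi-1$, a goal at rank $\chi+1$, and one middle cell between them for each literal. The middle cell of the literal ``$v=\beta$'' shares a slot with the rank-$\chi$ cell of rail $1-\beta$ of $v$. All other slots are private. By the colouring, no rail cell is used twice, so the topology is plain. Each node accounts for at most $77+5\cdot5=102$ cells. Let $\pi$ send the agent of $v$, and the agents of the clauses owned by $v$, to $v$.

\emph{(a)} Given an accepting assignment, send each node agent along the rail of its value and each clause agent through a true literal. This is a valid output. Conversely, take a valid output and let $x_v$ be the bit of $z_v$. Each rail is entirely ON or entirely OFF, and at least one rail of $v$ is ON. Hence rail $x_v$ is ON. For an input only rail $b_v$ reaches the goal, so $x_v=b_v$. Each clause has an ON middle cell, say for ``$v=\beta$''. Rail $1-\beta$ of $v$ is then OFF, so $x_v=\beta$ and the clause holds.

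\emph{(b)} Adjacent cells have equal or adjacent images under $\pi$. The bit $b_v$ affects only the labels of cells in the agent of $v$ and of their conflict neighbours. The claim follows from the locality of frozen runs.
\end{proof}

We use two components. A \emph{wire of length $L$} is a directed path of $L$ edges whose gates copy their predecessor. A \emph{lookup} takes a table of $\ell$ words of $m$ bits, with $\ell$ a power of two, and an address of $\log\ell$ bits, and returns the addressed word. A tree of multiplexers does this with $O(\ell m)$ nodes, including the gates needed for fan-out.

\section{Warm-up: narrow flags}

\begin{theorem}\label{thm:narrow}
There is a plain topology with at most $N$ cells on which every correct randomized machine with $k$ narrow flags needs $\Omega(N/(k+\log N))$ rounds.
\end{theorem}

\begin{proof}
Let $\ell=2^h$ and $L=\lfloor\ell/h\rfloor$. Take two lookups with input tables $x,y\in\{0,1\}^\ell$, and make both results checks. The address of the first is guessed, and $h$ wires of length $L$ carry it to the second. Accepting assignments correspond to indices $j$ with $x_j=y_j=1$. The verifier has $O(\ell)$ nodes, so Lemma~\ref{lem:compile} allows $\ell=\Theta(N)$.

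If $2R+2\ge L$, then $R=\Omega(N/\log N)$. Otherwise no node is within distance $R+1$ of both an $x$-input and a $y$-input. Alice, who holds $x$, takes the cells $q$ for which $\pi(q)$ is farther than $R+1$ from every $y$-input. Bob, who holds $y$, takes the rest. They sample the machine with public coins. By Lemma~\ref{lem:compile}(b), each can compute the states of their own cells from the flags so far. To obtain the next flags they exchange the products of their own cells' contributions, at a cost of $2k$ bits.

Alice holds the cells $z_v$ of the guesses. After $R$ rounds she reads an address $j$ from them and sends $j$ and $x_j$, and Bob replies with $y_j$. They declare that $x$ and $y$ intersect exactly when $x_j=y_j=1$. On disjoint inputs they are always right. On intersecting inputs they are right with probability at least $2/3$, by Lemma~\ref{lem:compile}(a).

Set disjointness on $\ell$ bits needs $\Omega(\ell)$ bits of public-coin communication at error $1/3$ \cite{ks,razborov}. Hence $2kR+h+2=\Omega(\ell)$, and $R=\Omega(N/k)$.
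\end{proof}

One wide flag solves these queries in $O(\log N)$ rounds plus the time to cross a lookup, by announcing $j$. To defeat wide flags we need many independent addresses.

\section{The main theorem}

If every bit of every address has its own wire of length about $2R$, only $O(N/R)$ such bits fit into $N$ cells. We fit a logarithmic factor more by letting the bits share wires.

\subsection{Codes that beat routing}

\begin{definition}
A \emph{$(\nu,T,\delta)$-code} has a finite set of sites and $\nu\ge1$ pairs of sites $(s_i,t_i)$. A site may belong to several pairs. Initially $s_i$ holds a bit $x_i$. There is an ordered list of $T$ transmissions, each of which sends from one site to another a fixed parity of bits already available to the sender. At the end, for all values of the bits, $x_i$ equals a fixed parity of the bits available at $t_i$. In the undirected graph whose edges are the transmissions, $s_i$ and $t_i$ are at distance at least $\delta$ for every $i$.
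\end{definition}

Routing needs $T\ge\delta\nu$. Coding can do much better.

\begin{theorem}[Cao {\cite[Proposition 7.1 and Lemma 3.1]{cao}}]\label{thm:cao}
There is an integer $\kappa\ge6$ such that for every integer $\delta\ge1$ there is a $(\nu,T,\delta)$-code with $T\le\kappa\nu$ and $\nu\le2^{\kappa\delta}$.
\end{theorem}

The cited statements give this form as follows. For all large $s$, Proposition~7.1 there provides a causal linear computation over $\mathbb F_{4096}$ with $W=2^{\Theta(s)}$ pairs and $O(W)$ scalar transmissions. The ends of each pair are at distance at least $d=\Theta(s)$, and the transfer matrix is $I+H$ with $\operatorname{rank}H=O(W/s)$. Lemma~3.1 there makes the transfer exact on at least $W-2\operatorname{rank}H$ pairs. It keeps the distance bound, and its cost is at most twice the original plus $2d\operatorname{rank}H$, hence $O(W)$. Choose $s=\Theta(\delta)$ with $d\ge\delta$, restrict the messages to $\mathbb F_2$, and write each transmitted scalar as twelve bits.

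A code does not by itself give a lower bound. Although $t_i$ is far from $s_i$, it may be close to many other sources, and advice can exploit this. In the extreme case where each sink sees every source but its own, a single parity bit serves all sinks. Proposition~\ref{prop:nogo} shows that we cannot afford to move all sources away from all sinks. We therefore need a task for which the other nearby inputs are useless.

\subsection{Hidden agreements}

A \emph{table} has $J\ge2$ rows, $n$ columns and entries in a finite alphabet $\Sigma$. Two tables \emph{agree} at a position if their entries there are equal. To \emph{plant} in row $u$ of a pair $(A,B)$, choose a uniform column $c$ and overwrite $B(u,c)$ with $A(u,c)$.

Start with independent uniform tables. Let $\mu_u$ be the distribution obtained by planting in row $u$ only, and let $\lambda$ be the one obtained by planting independently in every row. A \emph{rectangle} is a set of pairs of the form $\mathcal A\times\mathcal B$.

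\begin{lemma}[Domination on rectangles]\label{lem:rect}
For every row $u$ and every rectangle $X$,
\[
\mu_u(X)\ \le\ 2\lambda(X)+e^{-n/8}.
\]
\end{lemma}

\begin{proof}
Under both distributions the pairs of rows are independent, and row $u$ of the pair has the same law. Condition on row $u$ of both tables. What remains of $X$ is a rectangle $\mathcal A\times\mathcal B$ of tables with $J-1$ rows. Let $\alpha,\beta$ be the densities of its sides under the uniform distribution, and let $\lambda'$ be the analogue of $\lambda$ on $J-1$ rows. It suffices to show
\[
\alpha\beta\le2\lambda'(\mathcal A\times\mathcal B)+e^{-n/8},
\]
and we may assume $\alpha,\beta>e^{-n/8}$.

A vector $\bc\in\mathbb Z_n^{J-1}$ selects one position in each row. Write $A[\bc]$ for the selected entries. We can sample $\lambda'$ by choosing $\bc$ and $\sigma\in\Sigma^{J-1}$ uniformly, and then choosing $A$ and $B$ independently and uniformly subject to $A[\bc]=B[\bc]=\sigma$. Put
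\[
f(\bc,\sigma)=\frac{\Pr[A\in\mathcal A\mid A[\bc]=\sigma]}{\alpha},\qquad
g(\bc,\sigma)=\frac{\Pr[B\in\mathcal B\mid B[\bc]=\sigma]}{\beta}.
\]
Then $\lambda'(\mathcal A\times\mathcal B)=\alpha\beta\,\Ex[fg]$, with the expectation over uniform $(\bc,\sigma)$.

Let $A^*$ be uniform on $\mathcal A$. By Bayes' rule, $f(\bc,\cdot)$ is the density of $A^*[\bc]$ relative to the uniform distribution. Its relative entropy, in nats, is $d(\bc)=(J-1)\ln|\Sigma|-H(A^*[\bc])$. The $n$ shifts $\bc+(t,\dots,t)$ partition the positions of the table. Subadditivity of entropy therefore gives
\[
\sum_{t\in\mathbb Z_n}d\bigl(\bc+(t,\dots,t)\bigr)\ \le\ n(J-1)\ln|\Sigma|-H(A^*)\ =\ \ln(1/\alpha)\ <\ n/8 .
\]
Averaging over $\bc$ yields $\Ex\,d(\bc)\le1/8$. For fixed $\bc$, the quantity $\Ex_\sigma(1-f)_+$ is the total variation distance of $A^*[\bc]$ from uniform. Pinsker's and Jensen's inequalities give
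\[
\Ex(1-f)_+\ \le\ \Ex\sqrt{d(\bc)/2}\ \le\ 1/4,
\]
and the same holds for $g$. Nonnegative numbers satisfy $fg\ge1-(1-f)_+-(1-g)_+$. Hence $\Ex[fg]\ge1/2$.
\end{proof}

\subsection{The direct product}

Let $J$ be a power of two, so that a vector $\bu=(u_1,\dots,u_\nu)$ of rows is a string of $\nu\log J$ bits. Consider a map $\Phi$ from $\nu$ pairs of tables $(A_i,B_i)$ to such strings. Call $\Phi$ \emph{split} if each of its output bits depends, for each $i$, on at most one of $A_i$ and $B_i$. Which of the two it depends on may vary with the bit and with $i$. In particular the output bits need not divide between two parties.

\begin{theorem}[Direct product for overlapping views]\label{thm:product}
Choose $\bu$ uniformly, and then choose the pairs $(A_i,B_i)\sim\mu_{u_i}$ independently. Every split map satisfies
\[
\Pr[\Phi=\bu]\ \le\ (2/J)^\nu+2^\nu e^{-n/8}.
\]
\end{theorem}

\begin{proof}
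Let $X_\bu=\Phi^{-1}(\bu)$. Fix all pairs except the $i$th. Each output bit is then a function of $A_i$ alone or of $B_i$ alone, so the corresponding section of $X_\bu$ is a rectangle. For $0\le i\le\nu$ put
\[
p_i(\bu)=\bigl(\lambda^{\otimes i}\otimes\mu_{u_{i+1}}\otimes\dots\otimes\mu_{u_\nu}\bigr)(X_\bu).
\]
Apply Lemma~\ref{lem:rect} to each section and average over the other pairs. This gives $p_{i-1}(\bu)\le2p_i(\bu)+e^{-n/8}$, and so
\[
p_0(\bu)\ \le\ 2^\nu\lambda^{\otimes\nu}(X_\bu)+2^\nu e^{-n/8}.
\]
The sets $X_\bu$ are disjoint, and $\lambda^{\otimes\nu}$ does not depend on $\bu$. Averaging over the $J^\nu$ values of $\bu$ proves the claim.
\end{proof}

The error term is exponentially small in $n$, while naming a column takes only $\log n$ bits. We can thus make the error negligible for all $\nu$ pairs together and still describe an agreement in $O(\log\nu)$ bits.

\subsection{The gadget}

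Fix $\delta\ge1$ and a $(\nu,T,\delta)$-code from Theorem~\ref{thm:cao}. Set
\[
h=\kappa\delta,\qquad J=2^h,\qquad n=8J^2,\qquad|\Sigma|=16J^4 .
\]
Then $J\ge\max\{\nu,64\}$. A position together with an entry takes $m=7h+7$ bits. Fix an integer $L\ge J^3$.

\begin{definition}[Block]
A \emph{block} is a verifier with one subcircuit for each site of the code.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item For each $i$, the subcircuit of $s_i$ contains an input table $A_i$, guesses $(u_i,c_i)$, and a lookup computing $\sigma_i=A_i(u_i,c_i)$.
\item The code is executed $m$ times, once for each bit position of the words $(u_i,c_i,\sigma_i)$. Parities are computed inside the subcircuits. Each transmission is a separate wire of length $L$, and these wires are the only connections between subcircuits.
\item For each $i$, the subcircuit of $t_i$ contains an input table $B_i$. It decodes $(u_i,c_i,\sigma_i)$ and checks that $B_i(u_i,c_i)=\sigma_i$.
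\end{enumerate}
\end{definition}

\begin{lemma}[Forced output, distance and size]\label{lem:block}
The accepting assignments of a block correspond to the choices, for each $i$, of a position $(u_i,c_i)$ at which $A_i$ and $B_i$ agree. Every input of $A_i$ is at distance at least $\delta L$ from every input of $B_i$. The compiled block has at most $\kappa'h\nu L$ cells, for an absolute constant $\kappa'$.
\end{lemma}

\begin{proof}
The circuit is acyclic because the transmissions are ordered. The inputs and guesses determine all other values, and the code delivers each word exactly. This proves the first claim.

A path from the subcircuit of $s_i$ to that of $t_i$ projects to a walk from $s_i$ to $t_i$ in the transmission graph. It therefore traverses at least $\delta$ whole wires.

The lookups and checks use $O(\nu Jnh)=O(h\nu J^3)$ nodes. There are $m(T+\nu)$ parities, each with at most $T+\nu$ terms. With fan-out they use $O(h\nu^2)$ nodes. The wires use $O(mTL)=O(h\nu L)$ nodes. Since $L\ge J^3\ge\nu$, the total is $O(h\nu L)$, and Lemma~\ref{lem:compile} applies.
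\end{proof}

To draw the input of a block, sample $\bu$ and the tables as in Theorem~\ref{thm:product}, conditioned on each pair agreeing only at its planted position. Call this the \emph{hard distribution}. Each input in its support has exactly one accepting assignment, whose row guesses equal $\bu$.

\begin{lemma}\label{lem:hard}
Under the hard distribution, every split map satisfies $\Pr[\Phi=\bu]\le2^{-h\nu/2}$.
\end{lemma}

\begin{proof}
Before conditioning, an unplanted agreement occurs with probability at most $\nu Jn/|\Sigma|\le1/2$. Conditioning thus at most doubles any probability. Also $e^{-n/8}=e^{-J^2}\le J^{-\nu}$, since $\nu\le J$. Theorem~\ref{thm:product} now gives
\[
\Pr[\Phi=\bu]\ \le\ 4(2/J)^\nu\ \le\ (8/J)^\nu\ \le\ J^{-\nu/2},
\]
where the last step uses $J\ge64$.
\end{proof}

\subsection{The lower bound}

\begin{proposition}[Distance or advice]\label{prop:tradeoff}
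Let $\delta\ge1$, $J=2^{\kappa\delta}$, $L\ge J^3$ and $N\ge\kappa'J^2L$ be integers. There is a plain topology with at most $N$ cells on which every correct randomized $(K,R)$-scheme satisfies
\[
2R+2\ \ge\ \delta L\qquad\text{or}\qquad K+1\ \ge\ \frac{N}{4\kappa'L}.
\]
\end{proposition}

\begin{proof}
Compile $p=\lfloor N/(\kappa'h\nu L)\rfloor$ disjoint blocks. Since $h\nu\le J^2$, we have $p\ge1$, and hence $ph\nu\ge N/(2\kappa'L)$. Draw the inputs of the blocks independently from the hard distribution. Every resulting query is feasible. By averaging, some deterministic $(K,R)$-scheme produces a valid output with probability at least $2/3$.

Assume $2R+2<\delta L$, and freeze the advice at a string $\gamma$. In one block, the output bits of the cells $z_v$ belonging to the row guesses define a map $\Phi$ on all tuples of tables, feasible or not. By Lemma~\ref{lem:compile}(b), each of these bits depends only on the inputs within distance $R+1$ of one node. Those inputs lie in the same block. By Lemma~\ref{lem:block} they cannot include both an input of $A_i$ and an input of $B_i$. Thus $\Phi$ is split.

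By Lemma~\ref{lem:hard} and independence, the frozen run reports the planted rows in all blocks with probability at most $2^{-ph\nu/2}$. The true run is one of the $2^K$ frozen runs. If its output is valid, it reports the planted rows, by Lemmas~\ref{lem:compile}(a) and~\ref{lem:block}. A union bound gives $2/3\le2^{K-ph\nu/2}$. Hence $K+1\ge ph\nu/2\ge N/(4\kappa'L)$.
\end{proof}

\begin{theorem}[The logarithm is necessary]\label{thm:wide}
\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=2pt]
\item For $k\ge1$ and $N/k$ sufficiently large, there is a plain topology with at most $N$ cells on which every correct randomized machine with $k$ wide flags needs $\Omega\bigl(\sqrt{(N/k)\log(N/k)}\bigr)$ rounds.
\item Fix $\varepsilon>0$. For large $N$ and $N^\varepsilon\le R\le N^{1-\varepsilon}$, there is a plain topology with at most $N$ cells on which every correct randomized $(K,R)$-scheme has $K=\Omega_\varepsilon(N\log N/R)$.
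\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(a)} Put $\rho=N/k$, $\delta=\lfloor\log\rho/(12\kappa)\rfloor$ and $L=\lfloor\sqrt{\rho/\delta}\rfloor$. Then $J\le\rho^{1/12}$. For large $\rho$ we have $\delta\ge1$, $L\ge J^3$ and $\kappa'J^2L\le\kappa'\rho^{2/3}\le N$. By Lemma~\ref{lem:advice}, Proposition~\ref{prop:tradeoff} applies with $K=kR$. It gives
\[
R+1\ \ge\ \min\Bigl\{\frac{\delta L}{2},\ \frac{\rho}{4\kappa'L}\Bigr\}\ =\ \Omega\bigl(\sqrt{\rho\delta}\bigr).
\]

\emph{(b)} Put $\delta=\lfloor\varepsilon\log N/(8\kappa)\rfloor$ and $L=\lceil(2R+3)/\delta\rceil$. Then $J\le N^{\varepsilon/8}$, so for large $N$ we have $L\ge J^3$ and $\kappa'J^2L\le N$. The first alternative of Proposition~\ref{prop:tradeoff} fails by the choice of $L$. The second gives $K=\Omega(N\delta/R)$.
\end{proof}

\section{Matching upper bounds}

The machines in this section are deterministic and work on topologies of any degree and depth. They read only the start and goal markers, and their outputs are thin.

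\subsection{Narrow flags: make every boundary small}

\begin{lemma}\label{lem:minmax}
For every integer $r\ge1$, the set $E$ has a partition in which each part has spread at most $4r$ and at most $N/r$ boundary cells, and at most $2N/r$ parts have a nonempty boundary.
\end{lemma}

\begin{proof}
Each fabric component of diameter at most $r$ becomes one part, with empty boundary. In the other components choose a maximal set of centres at pairwise distance greater than $r$. Their balls of radius $\lfloor r/2\rfloor$ are disjoint, and each has more than $r/2$ cells. So there are at most $2N/r$ centres.

For each centre choose $j\in\{r+1,\dots,2r\}$ such that at most $N/r$ cells lie at distance exactly $j$ from it. Take the set of edges with an end at distance less than $j$. This set has spread at most $4r$ and at most $N/r$ boundary cells. By maximality of the centres, these sets cover all remaining edges.

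We make them disjoint by uncrossing, as in \cite{st}. For any edge sets $C,C'$,
\[
|\partial(C\setminus C')|+|\partial(C'\setminus C)|\ \le\ |\partial C|+|\partial C'|.
\]
Indeed, a cell counted twice on the left has an edge in each difference, so it is counted twice on the right. A cell not counted on the right is not counted on the left. Hence, if $C$ and $C'$ overlap, we can replace one of them by its difference with the other without enlarging its boundary. This preserves the cover, does not increase any spread, and reduces the total size of the sets. Repeating it yields a partition.
\end{proof}

\begin{proposition}\label{prop:upnarrow}
Every topology with at most $N$ cells is solved in $\lceil2N/k\rceil$ rounds with $k$ OR flags and no local channels. It is also solved in $O(N/\log N)$ rounds with one OR flag and local channels.
\end{proposition}

\begin{proof}
A designated cell can announce a bit on an OR flag while all other cells contribute $0$. For the first claim, announce all markers on a fixed schedule and let every cell compute the lexicographically first plan.

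For the second, apply Lemma~\ref{lem:minmax} with $r=\lceil6N/\log N\rceil$. Each part has at most $(\log N)/6$ boundary cells, hence at most $\sqrt N$ possible signatures. Only $O(\log N)$ parts have a boundary. Flood the markers for $4r$ rounds. For each part with a boundary, one designated cell then announces the markers on that boundary and, for each signature, whether some local plan has it. This takes $O(\sqrt N\log N)$ rounds. A part without a boundary has only the empty signature, which is realized because the query is feasible. All cells can now compute the first good tuple, and Lemma~\ref{lem:glue} finishes the task.
\end{proof}

\subsection{Wide flags: make the total boundary small}

\begin{proposition}\label{prop:upwide}
For $0<\eta\le1$, every topology with at most $N$ cells has a correct $(K,R)$-scheme with $K\le6\eta N$ and $R\le2\eta^{-1}\log N+2$. Consequently $\Rw(N,k)=O\bigl(\sqrt{(N/k)\log N}\bigr)$.
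\end{proposition}

\begin{proof}
We use ball growing \cite{awerbuch}. While cells remain, choose one and let $B_j$ be its ball of radius $j$ in the graph induced on the remaining cells. Take the least $j$ with $|B_{j+1}|\le(1+\eta)|B_j|$. Then $j\le\log_{1+\eta}N\le\eta^{-1}\log N$. Form a part from the remaining edges that have an end in $B_j$, call $B_{j+1}\setminus B_j$ its \emph{rim}, and delete $B_j$.

Each part has spread at most $2\eta^{-1}\log N+2$. The deleted balls are disjoint, so the rims have total size at most $\eta N$. A cell that lies in $i$ rims is touched by at most $i+1$ parts, and it is a boundary cell only if $i\ge1$. Thus $\sum_C|\partial C|\le2\eta N$. Give a good tuple of signatures as advice, flood the markers, and apply Lemma~\ref{lem:glue}.

If $N/k\ge\log N$, take $\eta=\sqrt{k\log N/N}$ and use Lemma~\ref{lem:advice}. Otherwise the bound $\lceil2N/k\rceil$ of Proposition~\ref{prop:upnarrow} is already $O(\sqrt{(N/k)\log N})$.
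\end{proof}

\begin{corollary}[Worst-case complexity]
Let $k\ge1$, let $N/k$ be sufficiently large, and fix $\varepsilon>0$.
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $\Rn(N,k)=\Theta(N/(k+\log N))$.
\item If $k\le N^{1-\varepsilon}$, then $\Rw(N,k)=\Theta_\varepsilon\bigl(\sqrt{(N/k)\log N}\bigr)$.
\item If $N$ is large in terms of $\varepsilon$ and $N^\varepsilon\le R\le N^{1-\varepsilon}$, the least $K$ such that every topology with at most $N$ cells has a correct $(K,R)$-scheme is $\Theta_\varepsilon(N\log N/R)$.
\end{enumerate}
These orders do not change if randomization is allowed, if thin output is required, or if only plain topologies are considered.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:narrow} and~\ref{thm:wide} with Propositions~\ref{prop:upnarrow} and~\ref{prop:upwide}. For (c) take $\eta=4\log N/R$.
\end{proof}

\section{Related work}

\subsection{Network coding}

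Li and Li \cite{lili} conjectured that coding gives no advantage over routing for multiple unicast in undirected networks. Zhang, Li and Li \cite{zll} refuted this, as did Braverman and He (see the account in \cite{cao}). Cao \cite{cao} then obtained a logarithmic gap. The code inside our block is entirely his.

Dvo\v r\'ak, Kouck\'y, Kr\'al and Sl\'ivov\'a \cite{dkks} had derived lower bounds for data structures with advice from the truth of the conjecture. Here its failure gives a lower bound, because a cheaper network lets a topology of given size hold more hard problems.

\subsection{Other neighbours}

\paragraph{Local links with a global channel.}
Square-root trade-offs between distance and global bandwidth appear in multimedia networks \cite{afek} and in the HYBRID model \cite{hybrid}. Offline knowledge of the graph is the defining feature of the supported LOCAL model \cite{supported}. The proof of Theorem~\ref{thm:narrow} follows the standard pattern of distributed reductions from disjointness \cite{dassarma}.

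\paragraph{Advice and certificates.}
Feuilloley and Hirvonen \cite{fh} study one global certificate read by all nodes. Balliu et al.\ \cite{balliu} study advice stored at the nodes, with a lower bound for general locally checkable problems that assumes the Exponential Time Hypothesis. Filtser and Fischer \cite{ff} nearly resolve the trade-off between radius and certificate size in proof labeling schemes. Theorem~\ref{thm:wide}(b) concerns one global string on a known graph. It needs no complexity assumption and includes the logarithm. We know of no earlier bound of this order in that setting.

\paragraph{Overlapping views.}
A $(K,R)$-scheme is an instance of the common-bits model that goes back to Valiant \cite{valiant}. The saving that advice can make when views overlap is the subject of index coding \cite{index}. Lemma~\ref{lem:rect} uses the entropy method behind the rectangle bounds for disjointness \cite{bfs,razborov}, and Klauck \cite{klauck} proved a strong direct product theorem for two-party disjointness. Theorem~\ref{thm:product} differs in allowing each output bit its own choice of side in every pair.

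\section{Discussion}

\subsection{What is not claimed}

\begin{enumerate}[leftmargin=1.8em,itemsep=2pt]
\item \textbf{No tight bound for nearly linearly many wide flags.} When $N/k=N^{o(1)}$, our lower bound contains $\log(N/k)$ and our upper bound contains $\log N$.
\item \textbf{No hardware bound.} The upper bounds use states and messages that grow with $N$. We do not give a two-dimensional layout with short wires for the hard topologies.
\item \textbf{No bound for a common unrestricted map.} As in \cite{aono}, each agent has its own graph of admissible moves.
\item \textbf{No claim that bidirectionality is useless.} It can save far more on a particular topology than it does in the worst case, as Aono's family shows.
\end{enumerate}

\subsection{Status of each claim}

All proofs here are paper proofs. Apart from textbook inequalities, they rest on the following results.

\begin{center}
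\small
\begin{tabular}{@{}ll@{}}
\toprule
statement & cited ingredient \\
\midrule
Theorem~\ref{thm:narrow} & randomized complexity of disjointness \cite{ks,razborov} \\
Proposition~\ref{prop:tradeoff}, Theorem~\ref{thm:wide} & Theorem~\ref{thm:cao}, from the preprint \cite{cao}, not reproved here \\
Theorem~\ref{thm:product}; Propositions~\ref{prop:nogo}, \ref{prop:upnarrow}, \ref{prop:upwide} & none \\
\bottomrule
\end{tabular}
\end{center}

\subsection{Future work}

The remaining case for wide flags is $N/k=N^{o(1)}$. Our tables have size polynomial in the number of pairs in a block, and the wires must be long enough to pay for them. This is why $\log(N/k)$ appears in the lower bound. A direct product theorem with much smaller tables would narrow the gap. The worst-case round complexity with bounded state per cell is also open.

\section{Conclusion}

With both temporal orientations and one flag, exact-arrival path finding on $N$ cells takes $\Theta(N/\log N)$ rounds in the worst case if the flag is narrow, and $\Theta(\sqrt{N\log N})$ rounds if it is wide. In both cases it is optimal, up to a constant factor, to cut the fabric into regions and settle their boundaries through the flag. The logarithm in the second bound belongs to the problem itself: network codes pack that many more distant dependencies into a topology, and hidden agreements make the flag pay for each of them.

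\end{document}
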